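# Coalition formation for task allocation: approximation in terms of the average coalition size

Claude

*Autonomous unpublished manuscript*

**Abstract** Service and Adams showed that greedy coalition formation is within a factor of $k+1$ of the optimal utility when coalitions have at most $k$ agents. Recent work on set packing and matroid parity lowers this factor to $(1/4+o(1))k$, where $k$ is still the largest permitted size. This paper replaces the largest size by the average size. For every fixed $\epsilon>0$ we give a deterministic polynomial time algorithm for the service model, with no bound on coalition size, whose performance ratio is at most $(1+\epsilon)(1+\sqrt{\bar k+1})^2/4$. Here $\bar k$ is the utility-weighted average size of the coalitions in an optimal solution. This follows from a stronger guarantee that credits each coalition according to its own size. Both guarantees also hold in the resource model with $n$ agents and coalitions of at most $k$ agents, in time polynomial in $n^k$ and the input length. By a known hardness result, the leading coefficient $1/4$ is optimal unless $NP\subseteq BPP$. The degree of the running time is a very large function of $\epsilon$.

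**Keywords** Coalition formation · Task allocation · Approximation algorithms · Set packing

## 1 Introduction

Many tasks are beyond the abilities of a single agent. A system of agents must then decide which tasks to attempt and which disjoint teams, or coalitions, to send to them. The required teams can differ greatly in size: one mission may contain both an inspection that needs two robots and a search that needs a hundred.

Service and Adams [13] studied this problem in a resource model, intended for software agents, and a service model, intended for robots. For coalitions of at most $k$ agents, they proved that a greedy algorithm is within a factor of $k+1$ of the optimal utility. Results of Hajiaghayi and Mittal [9] and Hu et al. [10] now imply a ratio of $(1/4+o(1))k$ and a matching hardness bound. These ratios treat every coalition as though it were as large as the largest.

This paper gives a guarantee in which each coalition is charged only for its own size. Fix $\epsilon>0$, and let $D\ge1$ be a parameter. Our algorithm returns a coalition structure $CS$ such that, for every coalition structure $CS^*$,

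$$u(CS)\ \ge\ (1-\epsilon)\,\frac{4D}{D+1}\sum_{(C,\tau)\in CS^*}\frac{u_\tau}{|C|+1+D},$$

where $u_\tau$ is the utility of task $\tau$. Theorem 5.7 is slightly stronger for small coalitions. Optimizing $D$ gives the performance ratio

$$(1+\epsilon)\,\frac{\bigl(1+\sqrt{\bar k+1}\bigr)^2}{4},$$

where $\bar k$ is the utility-weighted average coalition size of an optimal solution (Theorem 5.8).

The algorithm is deterministic. In the service model it runs in polynomial time with no restriction on coalition size, although a task may have exponentially many coalitions. In the resource model with $n$ agents and coalitions of at most $k$ agents, its running time is polynomial in $n^k$ and the input length. In both cases the degree depends only on $\epsilon$, but it is far too large for practical use.

Section 2 discusses earlier work and identifies the ideas taken from it. Section 3 defines the models. Section 4 treats the complexity of the subproblem that our algorithm solves and records the known lower bound. Section 5 presents the algorithm and its analysis, and Sect. 6 concludes.

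## 2 Related work

Shehory and Kraus [14] gave greedy algorithms for coalitions of bounded size, with guarantees on cost. When the objective is utility, the problem is a case of weighted $(k+1)$-set packing, in which each set consists of a coalition and its task.

For weighted $k$-set packing with fixed $k$, Berman [3] obtained the ratio $(k+1)/2+\epsilon$. The leading coefficient was reduced by Neuwohner [12], Singer and Thiery [15], and Taziki and Zenklusen [16], and reached $1/4$ in [9,10]. For very small $k$, specialized algorithms give better worst case ratios than ours. An example is the ratio $3/2+\epsilon$ for sets of size three [17].

Guarantees that depend on individual set sizes have been studied in connection with a conjecture of Füredi, Kahn and Seymour [7]; see Anegg et al. [1]. They credit a large set $e$ with about $1/|e|$ of its weight, which is essentially the most possible relative to the standard linear program. Greedy selection by weight per element earns the credit $1/|e|$ relative to any packing. Our guarantee raises the credit of large sets to nearly $4/|e|$.

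Two earlier works are discussed separately.

### 2.1 Service and Adams' algorithms

The algorithms of [13] repeatedly assign a coalition to the most valuable task that can still be satisfied. Each choice blocks at most $k+1$ assignments of an optimal solution, which gives the ratio $k+1$ [13, Theorem 5.3]. With $m$ tasks and fixed $k$, the running time is $O(n^km)$ in the resource model and $O(n^{3/2}m)$ in the service model. The latter becomes $O(n^{5/2}m)$ when sizes are unrestricted.

### 2.2 Hajiaghayi and Mittal's algorithms

For explicitly listed weighted sets and fixed $k$, Hajiaghayi and Mittal [9] obtain the ratio $k/4+O(k\log\log k/\log k)$ deterministically and $k/4+O(k/\log k)$ with randomization. For unit weights they obtain $k/4+O(\sqrt k)$. Hu et al. [10] deterministically obtain $(1/4+\epsilon)k+O_\epsilon(1)$ with $k$ part of the input, again for listed sets.

The service model is also a case of matroid $k$-parity. The elements are the required units of service, and a set of units is independent if distinct agents can perform them. For matroid $k$-parity with $k$ part of the input, Feldman and Ward [6] obtained about $(k+1)\ln2$. Theorem 1.4 of [9] gives a randomized $(1/4+\epsilon)k$-approximation for all $k\ge k_0(\epsilon)$, in polynomial time of degree independent of $k$. This is the closest earlier result. Ours does not cover general matroids, but it is deterministic, holds for all sizes, and depends on individual sizes instead of their maximum.

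The last difference remains if one applies the earlier bounds with every possible size limit. Suppose that, for $i=1,\ldots,8$, an optimal solution earns utility $2^i$ from coalitions of size $2^is$, where $s$ is large. To leading order, the ratio $k/4$ with the best size limit guarantees less than $8/s$, and the greedy credit guarantees $8/s$. Our guarantee approaches $32/s$.

Several ideas below come from [9]: a quadratic potential with a penalty term, a descent through successively larger packings, and the arithmetic–geometric mean inequality as the source of the constant $1/4$. Weight blocks separated by gaps are used in both [9] and [10]. We also use the round-or-cut method of Carr et al. [5], which Bonnet and Chang [4] apply recursively in another setting. Our refinements are disjunctive liftings in the sense of Balas [2].

We add two main ingredients. The first is a potential built from square roots of utilities and from size-dependent coefficients, which handles all sizes together. The second is a parallel form of the descent that needs only constantly many liftings, so that coalitions never have to be listed.

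## 3 Problem description

Let $\mathcal A$ be a set of $n$ agents and $\mathcal T$ a set of $m$ tasks. Task $\tau$ has a positive rational utility $u_\tau$. The two models are those of [13].

**Definition 1** (Resource Model) Each agent owns a vector of resources, and each task requires one. A coalition satisfies a task if the sum of its members' vectors is at least the required vector. Only coalitions of at most $k$ agents are allowed.

**Definition 2** (Service Model) Each agent can perform a set of services, and each task requires a number of units of each service. A coalition satisfies a task if its members can be matched one-to-one with the required units, each to a service that it can perform.

A size limit in the service model, if desired, is imposed by deleting the tasks that exceed it.

Call the elements of $V=\mathcal A\cup\mathcal T$ *items*. An *assignment* is a set $e=C\cup\{\tau\}$ in which $C$ satisfies $\tau$. It has size $|e|=|C|+1$ and utility $u_e=u_\tau$. A coalition structure is a *packing*, that is, a family of pairwise disjoint assignments. Its utility is the sum of their utilities.

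For $q,z\in\mathbb R^V$ and $B\subseteq V$, write $q(B)=\sum_{v\in B}q_v$ and $q(z)=\sum_vq_vz_v$. Write $y_+=\max\{y,0\}$.

Our algorithm examines coalitions only through the following problem.

**Definition 3** ($t$-Pricing) Given at most $t$ tasks and nonnegative rational prices on the agents, find disjoint coalitions of minimum total price that satisfy these tasks, or report that none exist.

For $D\ge1$, define the *credit* of an assignment of size $s\ge1$ by

$$c_D(s)=\begin{cases}\dfrac{s+D}{(D+1)\,s}&\text{if } s\le D,\\[2ex] \dfrac{4D}{(D+1)(s+D)}&\text{if } s\ge D.\end{cases}$$

Both cases give $c_D(s)\ge1/s$, so the credit is never below the greedy credit. Since $(s+D)^2\ge4sD$, we also have

$$c_D(s)\ge\frac{4D}{(D+1)(s+D)}\qquad\text{for all } s\ge1. \tag{1}$$

## 4 Complexity results

**Theorem 4.1** *In the service model, $t$-pricing is solvable in polynomial time. In the resource model, it is solvable in time $(n+1)^{kt}$ times a polynomial in the input length.*

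*Proof* In the service model, report failure if the tasks require more than $n$ units in total. Otherwise join each required unit to every agent that can perform it, by an edge whose cost is the agent's price. A cheapest matching that covers all units solves the problem and can be found in polynomial time [11]. In the resource model, enumerate all choices of coalitions. ∎

The following lower bound is not new. It shows that our leading coefficient cannot be reduced.

**Theorem 4.2** *Unless $NP\subseteq BPP$, for every $\epsilon>0$ and every sufficiently large $k$, neither model can be approximated within a factor of $k/(4+\epsilon)$ in polynomial time, even when every satisfying coalition has exactly $k$ agents.*

*Proof* This hardness holds for unweighted $k$-dimensional matching [9, Theorem 1.5]. As in [13, Theorem 5.1], make each element an agent. Make each set a task of utility 1 that requires $k$ units of its own service or resource, of which exactly the members of the set supply one unit each. Matchings then correspond to coalition structures of equal value. ∎

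## 5 Approximate coalition formation

The algorithm rounds a fractional solution. It looks for groups of assignments whose utility is large compared with the potential they destroy. If the current groups are too expensive, it finds larger groups near them, and this can happen only a constant number of times. The fractional solution records only totals over classes of assignments, and the classes are subdivided as needed.

Fix a rational $\epsilon\in(0,1)$. The following constants depend only on $\epsilon$:

$$\delta=\frac1{\lceil100/\epsilon\rceil},\qquad R=\delta^{-2/\delta},\qquad K=4R,\qquad \Lambda=\frac{K^4}{\delta^3},\qquad M_*=\Lambda^{K^2/\delta},$$

$$t_*=(K/\delta)^{R/\delta},\qquad \nu=\frac{\delta^3}{2K^3M_*t_*},\qquad \gamma=\frac{\delta^2\nu^{R/\delta}}{4K^4M_*}.$$

The rational number $D\ge1$ is part of the input. Put

$$\beta_0=\frac{1+1/D}{4}\in\Bigl(\frac14,\frac12\Bigr],\qquad \beta=\beta_0+15\delta.$$

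All polynomial bounds may depend on $\epsilon$. A call to $t_*$-pricing counts as one step until Theorem 5.7.

### 5.1 Summaries and refinements

Consider a partition of the assignments into *cells*, some of which may be empty. A *summary* consists of numbers $p_f$ and $x_{f,v}$, for each cell $f$ and item $v$, with

$$0\le x_{f,v}\le p_f. \tag{2}$$

Every packing $I$ has a summary: $p_f$ counts the members of $I$ in $f$, and $x_{f,v}$ counts those of them that contain $v$. A linear inequality is *valid* if the summaries of all packings satisfy it. A *cut* is a valid inequality violated by the summary under consideration. When $p_f>0$, we write $z_f=x_f/p_f\in[0,1]^V$.

The *initial partition* has one cell for each task and each assignment size. Every later cell $f$ inherits a task and a size $k_f$ from it.

To *refine* by disjoint sets $B_1,\ldots,B_N\subseteq V$, where $N\le m$, split each cell as follows. For each $J\subseteq\{1,\ldots,N\}$ with $|J|\le M_*$, one subcell holds the assignments that meet exactly the sets $B_i$ with $i\in J$. We call $J=J(f)$ the *pattern* of this subcell $f$. One further *overflow* subcell, which has no pattern, holds the assignments that meet more than $M_*$ of the sets. The number of cells grows by a polynomial factor.

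A summary for the new partition is a *refinement* of the old summary if:

- (R1) the entries of the subcells of each old cell add up to the entries of that cell;
- (R2) a cell $f$ with a pattern has $x_f(B_i)\ge p_f$ for $i\in J(f)$, and $x_f(B_i)=0$ for $i\notin J(f)$;
- (R3) an overflow cell $f$ has $x_f(B_1\cup\cdots\cup B_N)\ge M_*p_f$.

Conditions (2), (R2) and (R3) are valid.

A *guided procedure* is a deterministic procedure that starts from a summary and may request refinements of its current summary. It must accept any refinement as the answer. It ends either with an output or with a cut for its current summary. Its running time must be polynomial in the lengths of its input and the answers. The encoding length of its cut must be polynomial in the length of the coalition formation instance alone.

We use the ellipsoid method in the following form [8, Theorem 6.4.1]. Suppose that a routine, given a point of $\mathbb Q^d$, either halts the search or returns a linear inequality of encoding length at most $L$ that the point violates. Then, with a number of calls and an amount of further work polynomial in $d$ and $L$, we can either make it halt or obtain returned inequalities that have no common solution. Indeed, run the nonemptiness algorithm of [8] with this routine. If the routine never halts, its answers are correct for the empty polyhedron, so the algorithm reports emptiness. The same answers are correct for the polyhedron that they define, which must therefore be empty.

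**Lemma 5.1** *Suppose that a guided procedure makes at most a constant number of requests. Given its starting summary, one can compute in polynomial time either an output that the procedure produces for some legal answers, or a cut for the starting summary. The length of this cut is polynomial in the length of the instance alone.*

*Proof* We use induction on the number of requests. Run the procedure until its first request. If there is none, we are done.

Let $\mathbf x$ be the starting summary, and search for an answer $\mathbf y$ by the ellipsoid method. Write (R1) as $\mathbf S\mathbf y=\mathbf x$, where $\mathbf S$ is a 0–1 matrix of full row rank. If a candidate violates (2) or (R1)–(R3), return a violated inequality. Otherwise apply the induction hypothesis to the rest of the procedure, starting from $\mathbf y$. An output halts the search, and a cut is returned to the ellipsoid method.

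If no output is found, we obtain valid inequalities $\mathbf A\mathbf y\le\mathbf a$ that are inconsistent with $\mathbf S\mathbf y=\mathbf x$. Each has length polynomial in that of the instance. By Farkas' lemma, the function $\eta^\top\mathbf x-\omega^\top\mathbf a$ is positive somewhere on the polytope

$$\Bigl\{(\omega,\eta):\ \omega\ge0,\ \sum_i\omega_i=1,\ \omega^\top\mathbf A=\eta^\top\mathbf S\Bigr\}.$$

Find a vertex that maximizes it. If a packing has summaries $\mathbf x'$ and $\mathbf y'$ for the two partitions, then

$$\eta^\top\mathbf x'=\eta^\top\mathbf S\mathbf y'=\omega^\top\mathbf A\mathbf y'\le\omega^\top\mathbf a.$$

This inequality in $\mathbf x'$ is therefore a cut for $\mathbf x$.

At a vertex, at most $\dim\mathbf y+1$ entries of $\omega$ are nonzero. Cramer's rule bounds the length of the cut by a polynomial in $\dim\mathbf y$ and the largest length of a row of $(\mathbf A,\mathbf a)$. This bound does not depend on $\mathbf x$. The recursion has constant depth, so the total time is polynomial. ∎

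### 5.2 The potential function

Choose rationals $\rho_\tau>0$ of polynomial length with $(1-\delta)u_\tau\le\rho_\tau^2\le u_\tau$. Assignments and cells inherit $\rho$ from their tasks. For a packing $T$, put $w(T)=\sum_{e\in T}\rho_e^2$. For a cell $f$, define

$$\kappa_f=\min\{1,k_f/D\},\qquad r_f=\frac{1+\kappa_f}{2}\,\rho_f,\qquad D_f=\kappa_f^2D.$$

Then $r_f\le\rho_f$. Substitution in the two cases of the credit gives

$$v_f:=\frac{r_f^2}{k_f+D_f}=\beta_0\,\rho_f^2\,c_D(k_f). \tag{3}$$

Until Sect. 5.6 we consider only one *block* of tasks, scaled so that $1\le\rho_\tau\le R$. We are given a fixed vector $b\ge0$ of item prices, which will represent the less valuable blocks. In computations with the current summary, cells with $p_f=0$ are ignored.

The procedure keeps a multiplier $\sigma_f\ge0$ for each cell. The *mass* of $f$ is $\mu_f=\sigma_fp_f$, and $f$ is *live* if $\mu_f>0$. For a set $U$ of cells, let $\mu(U)$ be its total mass and let $\ell_U=\sum_{f\in U}\mu_fz_f$ be its *load*. Let $\ell$ be the load of all cells, and put $\pi=b+\ell$. The procedure also keeps a set $A$ of used items, with the invariant that $z_f(A)=0$ for every live cell.

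For a vector $h$ indexed by the cells, put

$$Q(h)=\Bigl\|\sum_fh_fz_f\Bigr\|^2+\sum_f\frac{D_fh_f^2}{p_f}.$$

The associated symmetric bilinear form $Q(h,h')$ has nonnegative coefficients. The potential is

$$\Phi(\mu)=2\sum_f\mu_f\bigl(r_f-b(z_f)\bigr)-Q(\mu).$$

With

$$g_f=r_f-\pi(z_f)-D_f\sigma_f,\qquad G=\sum_f\mu_f|g_f|,$$

we have

$$\Phi(\mu+h)=\Phi(\mu)+2\sum_fh_fg_f-Q(h). \tag{4}$$

We use three operations.

1. *Refinement.* Subcells inherit their multiplier. By (R1), the mass and load of every old cell are preserved, as are $\pi$ and $\Phi$. The invariant is also preserved, but $G$ may change.
2. *Deletion.* Setting $\sigma_f=0$ lowers $\Phi$ by at most $2\rho_f\mu_f$, because $b$ and the coefficients of $Q$ are nonnegative.
3. *Adjustment.* Suppose that $\varphi=\Phi(\mu)>0$ and $G>\gamma\varphi$. Multiply each $\sigma_f$ by $1+(\gamma/2)\operatorname{sign}g_f$. Since $Q(\mu)=\varphi-2\sum_f\mu_fg_f\le\varphi+2G$, equation (4) shows that $\Phi$ rises by at least

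$$\gamma G-\frac{\gamma^2}{4}(\varphi+2G)\ \ge\ \frac{\gamma^2\varphi}{2}. \tag{5}$$

### 5.3 Finding groups of assignments

All assignments, and all cuts of the guided procedure, come from the next lemma.

**Lemma 5.2** *Let $q\ge0$ be a rational price vector, $F\subseteq V$, $L\in[0,R]$ a multiple of $\delta$, and $t\le t_*$ a positive integer. In polynomial time one can do one of the following:*

*(a) find a packing $T$ of at most $t$ assignments that avoids $F$, such that $q(e)<\rho_e-L$ for all $e\in T$ and $\sum_{e\in T}(\rho_e-L-q(e))\ge\delta t$;*

*(b) establish that*

$$\sum_fp_f\bigl(\rho_f-L-2\delta-q(z_f)-Kz_f(F)\bigr)_+\le\delta(t-1); \tag{6}$$

*(c) find a cut whose length is polynomial in the length of the instance.*

*Proof* Form $\tilde q$ by rounding each price up to a multiple of $\delta/|V|$, capping it at $K$, and setting the prices on $F$ to $K$. Let $s(e)=\rho_e-L-\tilde q(e)$. By enumerating sets of at most $t$ tasks and solving the pricing problem, find a packing $T$ of at most $t$ assignments that maximizes $\sum_{e\in T}s(e)$. We may assume that all its members have $s(e)>0$. They then contain no item of price $K$, so they avoid $F$ and satisfy $q(e)\le\tilde q(e)$. If the maximum is at least $\delta t$, we have (a).

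Otherwise, consider any packing $I$. Fewer than $t$ of its members have $s(e)>\delta$, and so their total value of $s$ is less than $\delta t$. Whether or not there are such members, it follows that

$$\sum_{e\in I}(s(e)-\delta)_+\le\delta(t-1).$$

Hence, for every set $U$ of cells, the inequality

$$\sum_{f\in U}\bigl((\rho_f-L-\delta)p_f-\tilde q(x_f)\bigr)\le\delta(t-1)$$

is valid. Let $U$ consist of the cells whose term is currently positive. If the inequality is violated, we have (c). If it holds, (6) follows from $\tilde q(z_f)\le q(z_f)+\delta+Kz_f(F)$. ∎

Whenever (c) occurs, the guided procedure ends with that cut. We describe the remaining steps on the assumption that it does not occur.

Put $\alpha_0(e)=4\rho_e$ and $\alpha_j(e)=\rho_e-j\delta$ for $j\ge1$. A *level $j$ family* is a list of nonempty packings $T_1,\ldots,T_N$, called *groups*. Their item sets $B_i=\bigcup_{e\in T_i}e$ must be pairwise disjoint and avoid $A$, and each group must satisfy:

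- (L1) $|T_i|\le(K/\delta)^j$, and every $e\in T_i$ has $\pi(e)\le\rho_e/\delta$ and $\rho_e>j\delta$;
- (L2) for some set $U$ of cells, $\mu(U)+(\ell-\ell_U)(B_i)\le\sum_{e\in T_i}\alpha_j(e)$.

We write $H=\sum_i|T_i|$ and $w=\sum_iw(T_i)$, so that $H\le w$. By (L1), a family of level $R/\delta$ is empty. Throughout the construction below, $\varphi=\Phi(\mu)$ is positive and does not change.

#### *5.3.1 The first level*

Apply Lemma 5.2 repeatedly with $q=\pi/4$, $L=0$ and $t=1$, until (b) occurs. In each call, $F$ consists of $A$ and the items of the assignments already found. Each assignment found becomes a group. It has $\pi(e)<4\rho_e$, so (L1) holds, and (L2) holds with $U=\emptyset$.

Let $B$ be the union of these assignments. By (6), every live cell satisfies

$$\frac{2r_f-\pi(z_f)}4\le\rho_f-2\delta-\frac{\pi(z_f)}4\le Kz_f(B).$$

Multiply by $\mu_f$ and sum. Since $\varphi\le\sum_f\mu_f(2r_f-\pi(z_f))$ and $\ell(B)\le KH$, we obtain

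$$H\ge\frac{\varphi}{4K^2}. \tag{7}$$

#### *5.3.2 Classifying the cells*

Given a nonempty level $j$ family, request a refinement by $B_1,\ldots,B_N$. A cell with $i\in J(f)$ has $z_f(B_i)\ge1$. Count the subcells of the set $U$ in (L2) by their mass, and the other cells by their load on $B_i$. This gives

$$\mu\{f:i\in J(f)\}\le\sum_{e\in T_i}\alpha_j(e)\le K|T_i|. \tag{8}$$

Thus $\sum_f\mu_f|J(f)|\le KH$, where the sum is over the cells with a pattern. Among the $K^2/\delta$ values $M=1,\Lambda,\Lambda^2,\ldots,M_*/\Lambda$, we can therefore choose one for which

$$\sum_{f:\,M<|J(f)|\le M\Lambda}\mu_f|J(f)|\le\frac{\delta H}{K}. \tag{9}$$

Call a cell *low* if $|J(f)|\le M$, and *middle* if $M<|J(f)|\le M\Lambda$. All other cells, including the overflow cells, are *high*. A high cell has $z_f(\bigcup_iB_i)\ge M\Lambda$, while (L1) gives $\ell(\bigcup_iB_i)\le KH/\delta$. Hence

$$\mu(\text{high cells})\le\frac{KH}{\delta M\Lambda}. \tag{10}$$

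Let $U_i$ be the set of live low cells with $i\in J(f)$. Put $a_i=\mu(U_i)$ and $\ell_i=\ell_{U_i}$, and let $\mu^i$ be the vector that equals $\mu$ on $U_i$ and zero elsewhere. By (8),

$$a_i\le\sum_{e\in T_i}\alpha_j(e)\le K|T_i|. \tag{11}$$

#### *5.3.3 The next level*

The *successor* family is built by calls to Lemma 5.2 with $L=(j+1)\delta$. In each call, $F$ consists of $A$ and the items of the successor groups already found. Successor groups may overlap the groups of level $j$.

1. Use $q=\pi$ and $t=1$ repeatedly, until (b) occurs. Each assignment found becomes a group.
2. For each $i$, make one call with $q=q_i:=\pi-(1-\delta)\ell_i$ and $t=\max\{1,\lceil a_i/\delta\rceil\}$. If (a) occurs, the packing found becomes a group and $i$ is called *successful*.

The result is a level $j+1$ family. Indeed, (L1) follows from (11), (a) and $q_i\ge\delta\pi$. A group from step 1 satisfies (L2) with $U=\emptyset$. A group $T$ from step 2 satisfies it with $U=U_i$, because $\ell-\ell_i\le q_i$ and

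$$a_i+\sum_{e\in T}q_i(e)\le\delta t+\sum_{e\in T}q_i(e)\le\sum_{e\in T}(\rho_e-L).$$

The central step of the analysis is that groups with few successors are cheap.

**Lemma 5.3** *Suppose that $G\le\delta^2H/(K^2M_*)$ and that the successor family has $N'<\nu H$ groups. Then*

$$\sum_iQ(\mu^i)\le(\beta_0+8\delta)\,w.$$

*Proof* Put $\lambda=(j+4)\delta$, and define

$$y_{i,f}=r_f-\lambda-q_i(z_f),\qquad Y_i=\sum_{f\in U_i}\mu_fy_{i,f}.$$

Since $y_{i,f}=g_f+D_f\sigma_f+(1-\delta)\ell_i(z_f)-\lambda$, we have

$$Y_i\ge(1-\delta)Q(\mu^i)-\lambda a_i-\sum_{f\in U_i}\mu_f|g_f|.$$

Each cell lies in at most $M$ of the sets $U_i$, and $MG\le\delta H$. Therefore

$$(1-\delta)\sum_iQ(\mu^i)\le\sum_iY_i+\lambda\sum_ia_i+\delta H. \tag{12}$$

It remains to bound $\sum_iY_i$. Let $B'$ be the set of items in the successor family. By (L1), $\ell(B')\le N't_*K/\delta$. Call a live cell *regular* if $Kz_f(B')+|g_f|\le\delta$. The other live cells have total mass at most $(K\ell(B')+G)/\delta$. Always $y_{i,f}\le K$, and at most $N'$ indices are successful. The terms in which $i$ is successful or $f$ is not regular thus contribute at most

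$$N'K^2t_*+\frac{MK}{\delta}\Bigl(\frac{N't_*K^2}{\delta}+G\Bigr)\le2\delta H. \tag{13}$$

Now let $i$ be unsuccessful, and let $f\in U_i$ be regular with $y:=y_{i,f}>0$. Write $\rho=\rho_f$ and $\Delta=\rho_f-r_f=\rho(1-\kappa_f)/2$. The last call in step 1 gives $\rho-(j+3)\delta-\pi(z_f)\le Kz_f(B')$. By regularity,

$$\Delta+D_f\sigma_f=\rho-\pi(z_f)-g_f\le\lambda.$$

Also $y+\Delta\le\rho-\lambda$, because $q_i\ge0$. These two inequalities give

$$\frac{D_f\sigma_f}{\lambda}\cdot\frac{y}{y+\Delta}\le\Bigl(1-\frac\Delta\lambda\Bigr)\Bigl(1-\frac\Delta{\rho-\lambda}\Bigr)=1-\frac{\Delta(\rho-\Delta)}{\lambda(\rho-\lambda)}\le\Bigl(1-\frac{2\Delta}{\rho}\Bigr)^2=\kappa_f^2,$$

where the second inequality uses $0<\lambda(\rho-\lambda)\le\rho^2/4$. As $D_f=\kappa_f^2D$, it follows that

$$\mu_fy_{i,f}\le\frac\lambda D\,p_f(y+\Delta)=\frac\lambda D\,p_f\bigl(\rho_f-\lambda-q_i(z_f)\bigr).$$

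In the call for $i$ we had $L+2\delta=\lambda-\delta$ and $Kz_f(F)\le Kz_f(B')\le\delta$. The last bracket is therefore at most the corresponding bracket in (6). Since $\delta(t-1)\le a_i$, the regular cells contribute at most $\lambda a_i/D$ to $Y_i$. Together with (12) and (13), this yields

$$(1-\delta)\sum_iQ(\mu^i)\le\Bigl(1+\frac1D\Bigr)\lambda\sum_ia_i+3\delta H.$$

For $j\ge1$ we have $\lambda+\alpha_j(e)=\rho_e+4\delta$, and hence $\lambda\alpha_j(e)\le(1+4\delta)^2\rho_e^2/4$. The same bound holds for $j=0$, where $\lambda\alpha_0(e)=16\delta\rho_e$. By (11),

$$\sum_iQ(\mu^i)\le\frac{\beta_0(1+4\delta)^2+3\delta}{1-\delta}\,w\le(\beta_0+8\delta)w,$$

using $\beta_0\le1/2$ and $\delta\le1/100$. ∎

### 5.4 Selecting groups

Lemma 5.3 accounts for the groups separately. Selecting only a small fraction of them makes their interaction negligible.

**Lemma 5.4** *Under the hypotheses of Lemma 5.3, one can in polynomial time choose a union $Z'$ of groups and delete cells so that the invariant holds after the items of $Z'$ are added to $A$, and $\Phi$ falls by at most*

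$$\beta w(Z')-\frac{\delta^2H}{K^2M_*}.$$

*Proof* For $\xi\in\{0,1\}^N$, select the groups with $\xi_i=1$. First delete the low cells whose pattern contains a selected index. Then delete the middle cells whose pattern contains a selected index, and all high cells. By (R2), the invariant is maintained.

The mass vector removed in the first step is at most $\mu$ and at most $\sum_i\xi_i\mu^i$. Apply (4) to this step, and use the bound $2\rho_f\mu_f\le K\mu_f$ for the later deletions. The potential falls by at most

$$X(\xi)=2G+Q\Bigl(\sum_i\xi_i\mu^i\Bigr)+K\sum_{f\text{ middle}}\mu_f\sum_{i\in J(f)}\xi_i+K\mu(\text{high cells}).$$

Let the $\xi_i$ be independent with mean $\theta=\delta/(K^2M)$. By hypothesis, $G\le\delta\theta H$. By (9) and (10), each of the last two terms has expectation at most $\delta\theta H$.

For the second term, put $h=\sum_i\mu^i$. Then $h\le M\mu$ and $\sum_fh_f\le KH$. Since $\ell(z_f)+D_f\sigma_f\le K+|g_f|$, we have

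$$Q(h)\le M\,Q(\mu,h)=M\sum_fh_f\bigl(\ell(z_f)+D_f\sigma_f\bigr)\le MK^2H+M^2G.$$

Consequently,

$$\mathbb E\,Q\Bigl(\sum_i\xi_i\mu^i\Bigr)\le\theta\sum_iQ(\mu^i)+\theta^2Q(h)\le(\beta_0+8\delta)\theta w+\delta\theta H+G.$$

Adding the bounds gives $\mathbb E X\le(\beta_0+14\delta)\theta w$. Hence

$$\mathbb E\Bigl[\beta\sum_i\xi_iw(T_i)-X(\xi)\Bigr]\ge\delta\theta w\ge\frac{\delta^2H}{K^2M_*}.$$

The expression in brackets is an explicit quadratic polynomial in $\xi$. The method of conditional expectations finds a vector $\xi$ at which it is at least its mean. ∎

### 5.5 Rounding one block

Algorithm 5.1 receives a summary for the initial partition of a block, the prices $b$, and a set $A_0$ of items that are already used. It starts from the multipliers

$$\sigma_f^0=\frac{r_f}{k_f+D_f}. \tag{14}$$

Let $\mu^0$ and $\ell^0$ be the resulting masses and load, and put $W=\sum_f\mu_f^0r_f=\sum_fv_fp_f$. One iteration of the while loop is called a *phase*.

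**Algorithm 5.1** Guided Rounding of One Block

1. Set $\sigma\leftarrow\sigma^0$, $A\leftarrow A_0$ and $Z\leftarrow\emptyset$.
2. Refine by the single set $A_0$, and delete the cells with $z_f(A_0)>0$. Let $\varphi_0$ be the resulting potential.
3. **while** $\beta w(Z)<\varphi_0-\delta W$ **do**
   - (i) Set $\varphi\leftarrow\Phi(\mu)$ and build the level 0 family. If adding all its assignments to $Z$ would end the loop, add them and return $Z$.
   - (ii) Refine by the current family. If $G>\gamma\varphi$, perform an adjustment and end the phase.
   - (iii) Classify the cells and build the successor family. If it has at least $\nu H$ groups, make it the current family and go to (ii).
   - (iv) Apply Lemma 5.4 to the current family. Add $Z'$ to $Z$, add its items to $A$, and end the phase.
4. Return $Z$.

**Lemma 5.5** *Algorithm 5.1 is a guided procedure whose number of requests is bounded in terms of $\epsilon$ alone. Unless it ends with a cut, it returns a packing $Z$ that avoids $A_0$, with $b(e)\le\rho_e/\delta$ for all $e\in Z$ and*

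$$\beta w(Z)\ge\Phi(\mu^0)-\delta W-2\rho_{\max}\,\ell^0(A_0), \tag{15}$$

*where $\rho_{\max}$ is the largest value of $\rho$ in the block.*

*Proof* By (R2) and (R3), the cells deleted in step 2 have $z_f(A_0)\ge1$. Their mass is thus at most $\ell^0(A_0)$, and

$$\Phi(\mu^0)-2\rho_{\max}\ell^0(A_0)\le\varphi_0\le2W.$$

The claims about the output now follow from the loop condition and (L1). It remains to bound the work. If $W=0$, the loop is never entered, so assume that $W>0$.

Let $\Psi=\beta w(Z)+\Phi(\mu)$. We show by induction that every phase that does not return in (i) raises $\Psi$ by at least $\gamma^2\delta W/2$. At the start of a phase we have $\Psi\ge\varphi_0$, so the loop condition gives $\varphi>\delta W$.

By (7) and step (iii), a current family of level $j$ has $H\ge\nu^j\varphi/(4K^2)>0$. Hence $j<R/\delta$, and the phase makes at most $R/\delta$ requests. The definition of $\gamma$ also gives

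$$\gamma\varphi\le\frac{\delta^2H}{K^2M_*}.$$

If the phase ends in (ii), then $\Psi$ rises by at least $\gamma^2\varphi/2$, by (5). If it reaches (iv), the hypotheses of Lemma 5.3 hold, and Lemma 5.4 raises $\Psi$ by at least $\gamma\varphi$. This completes the induction.

If a phase does not return in (i), its level 0 family has $H<8W$, because $\beta>1/4$ and $\varphi_0\le2W$. By (7), $\varphi<32K^2W$. At the start of such a phase we therefore have $0<\Psi<33K^2W$. It follows that there are at most $66K^2/(\gamma^2\delta)+2$ phases. Each takes polynomial time, and every cut comes from Lemma 5.2. ∎

Multiplying $\rho$, $\sigma$ and $b$ by a common factor multiplies both sides of (15) by its square. Lemma 5.5 therefore applies, after scaling, to any block in which the values of $\rho$ differ by a factor of at most $R$.

### 5.6 The complete algorithm

We return to the whole instance. For the initial partition, the constraints

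$$\sum_fx_{f,v}\le1\quad(v\in V),\qquad x_f(V)=k_fp_f\quad(\text{all } f) \tag{16}$$

are valid. The *value* of a summary is $\sum_fv_fp_f$.

**Lemma 5.6** *Given a summary for the initial partition that satisfies (16) and has value at least $\Gamma$, one can in polynomial time find either a packing $Z$ with*

$$(\beta_0+17\delta)\,w(Z)\ge(1-\delta)^2\,\Gamma,$$

*or a cut whose length is polynomial in the length of the instance.*

*Proof* Put task $\tau$ in class $i\in\mathbb Z$ if $\delta^{-2i}\le\rho_\tau<\delta^{-2(i+1)}$. Discard all classes with one residue modulo $1/\delta$, chosen so that the remaining cells have total value $W\ge(1-\delta)\Gamma$. The tasks between two consecutive discarded classes form a block. Within a block, the values of $\rho$ differ by a factor of at most $R$. Between blocks, they differ by a factor of more than $\delta^{-2}$.

Number the nonempty blocks $1,2,\ldots$ in decreasing order of $\rho$. Let $\ell^{(h)}$ be the load of block $h$ under the multipliers (14), and let $W_h$ be its value. Give this block the prices $b^{(h)}=\sum_{h'>h}\ell^{(h')}$, and let $\Phi_h$ be its starting potential. These prices supply exactly the cross terms of a square, so

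$$\sum_h\Phi_h=2W-\Bigl\|\sum_h\ell^{(h)}\Bigr\|^2-\sum_fD_f(\sigma_f^0)^2p_f,$$

where $f$ ranges over the remaining cells. By the Cauchy–Schwarz inequality and (16),

$$\Bigl\|\sum_h\ell^{(h)}\Bigr\|^2=\sum_v\Bigl(\sum_f\sigma_f^0x_{f,v}\Bigr)^2\le\sum_v\sum_f(\sigma_f^0)^2x_{f,v}=\sum_fk_f(\sigma_f^0)^2p_f.$$

Since $(k_f+D_f)(\sigma_f^0)^2=v_f$, we obtain $\sum_h\Phi_h\ge W$.

Process the blocks in order. For block $h$, run Algorithm 5.1 by means of Lemma 5.1, with $A_0$ equal to the set of items chosen in earlier blocks. Each block starts from its own part of the given summary, so the searches for different blocks are not nested. A cut for one block is a cut for the whole summary, because the restriction of a packing to a block is a packing. If a cut is found, return it.

Otherwise the outputs form a packing $Z$. Sum (15) over the blocks. An assignment $e$ chosen in block $h$ contributes at most

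$$2\delta^2\rho_e\,b^{(h)}(e)\le2\delta\rho_e^2$$

in total to the last terms of (15) for the later blocks. Therefore $\beta w(Z)\ge W-\delta W-2\delta w(Z)$, which is the required bound. ∎

**Algorithm 5.2** Coalition Formation with Parameter $D$

1. For each initial cell $f$ and each integer $i$ with $1\le i\le m/\delta$, set $\Gamma=i\delta v_f$ and run the ellipsoid method with the following routine.
   - (i) If the candidate violates (2) or (16), or has value below $\Gamma$, return a violated inequality.
   - (ii) Otherwise apply Lemma 5.6. If it finds a cut, return the cut. If it finds a packing, record the packing and halt this search.
2. Return the recorded packing of greatest utility, or the empty packing if none was recorded.

**Theorem 5.7** *Fix $\epsilon\in(0,1)$. Given an instance and a rational $D\ge1$, Algorithm 5.2 deterministically returns a coalition structure $CS$ such that, for every coalition structure $CS^*$,*

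$$u(CS)\ \ge\ (1-\epsilon)\sum_{(C,\tau)\in CS^*}c_D(|C|+1)\,u_\tau.$$

*In the service model, with no bound on coalition size, the running time is polynomial in the input length. In the resource model with coalitions of at most $k$ agents, it is polynomial in $n^k$ and the input length. In both cases the degree depends only on $\epsilon$.*

*Proof* There are polynomially many searches, and all returned inequalities have polynomial length. The running time therefore follows from Lemma 5.6 and Theorem 4.1.

We may assume that $CS^*$ is nonempty. Let $S$ denote the sum in the statement, and let $\Gamma^*$ be the value of the summary of $CS^*$. By (3), $\Gamma^*\ge(1-\delta)\beta_0S$. If $f$ has the largest $v_f$ among the cells used by $CS^*$, then $v_f\le\Gamma^*\le mv_f$. Hence some search has $(1-\delta)\Gamma^*\le\Gamma\le\Gamma^*$.

The summary of $CS^*$ satisfies every inequality returned in that search. The search must therefore halt with a packing $Z$. By Lemma 5.6 and $\beta_0>1/4$,

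$$u(CS)\ge w(Z)\ge\frac{(1-\delta)^4\beta_0}{\beta_0+17\delta}\,S\ge\frac{(1-\delta)^4}{1+68\delta}\,S\ge(1-72\delta)S\ge(1-\epsilon)S.\qquad∎$$

The parameter $D$ trades the credit of small coalitions against that of large ones. With $D=1$ the credit is $2/(|C|+2)$. For large $D$ it remains at least $1/(|C|+1)$, and it is close to $4/|C|$ when $|C|$ is much larger than $D$. Trying several values gives a performance ratio.

**Theorem 5.8** *For every fixed $\epsilon\in(0,1)$ there is a deterministic algorithm, for the models and within the time bounds of Theorem 5.7, whose output $CS$ satisfies*

$$u(CS^*)\le(1+\epsilon)\,\frac{\bigl(1+\sqrt{\bar k+1}\bigr)^2}{4}\;u(CS)$$

*for every nonempty coalition structure $CS^*$, where*

$$\bar k=\frac1{u(CS^*)}\sum_{(C,\tau)\in CS^*}u_\tau|C|.$$

*The algorithm does not need to know $\bar k$.*

*Proof* Put $\epsilon'=\epsilon/4$. Run Algorithm 5.2 with accuracy $\epsilon'$ for $D=1,1+\epsilon',1+2\epsilon',\ldots$ up to $n+2$, and keep the best output.

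Let $s=\bar k+1\le n+1$. One of the values tried satisfies $\sqrt s\le D\le\sqrt s+\epsilon'$. For this value, Theorem 5.7, inequality (1) and Jensen's inequality give

$$u(CS)\ge(1-\epsilon')\,\frac{4}{(1+1/D)(s+D)}\;u(CS^*).$$

Moreover,

$$(1+1/D)(s+D)\le(1+1/\sqrt s)(s+\sqrt s+\epsilon')\le(1+\epsilon')(1+\sqrt s)^2.$$

The theorem follows because $(1+\epsilon')/(1-\epsilon')\le1+\epsilon$. ∎

If coalitions have at most $k$ agents, then $\bar k\le k$, and $(1+\sqrt{k+1})^2/4<k+1$ for every $k\ge1$. On the instances of Theorem 4.2 we have $\bar k=k$, so the leading coefficient $1/4$ in Theorem 5.8 is optimal unless $NP\subseteq BPP$.

## 6 Conclusions

The asymptotically optimal ratio for coalition formation can be attained with the largest coalition size replaced by the utility-weighted average size of an optimal solution. More strongly, each coalition of the comparison solution can be credited according to its own size. In the service model this takes deterministic polynomial time for every fixed $\epsilon$, with no limit on coalition size. The proof uses the model only through Definition 3. It therefore applies to any model in which utilities depend only on the task and $t$-pricing takes polynomial time for each fixed $t$.

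The degree of the running time is enormous, and we report no experiments. It remains to find a practical algorithm with a comparable guarantee. It is also open whether a single solution can earn, up to a factor of $1-\epsilon$, the credit $4/(1+\sqrt{|C|+1})^2$ for every coalition simultaneously, since Theorem 5.7 uses one value of $D$ for all coalitions.
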